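# Local voltage regulation of current-limited buck converter networks up to the static loadability limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study meshed networks of buck converters with resistive–inductive lines in which overloaded converters operate exactly at their current limits. Such a converter can lower its current but cannot raise it, while its constant power load may destabilise the lines. We show that this causes no loss of loadability. Take any compact set of networks and positive constant power loads that strictly satisfy the static power flow inequalities. We construct one two-layer controller that, for every member of the set, makes the highest feasible voltage profile locally exponentially stable and locally input-to-state stable, with all current, voltage and duty ratio limits respected. The controller communicates only between neighbours, and it does not know the loads, the line parameters or which converters saturate. It tracks sufficiently slow load changes across the whole set. Conversely, if the inequalities cannot be met, no controller keeps the voltages safe and asymptotically at or below nominal. We also exhibit an open set of networks with strictly feasible loads for which no smooth time-invariant controller, and no controller built on a bounded integrator, is both safe and exponentially stable. Finally, when the saturated nodes lie strictly below the nominal voltage, we determine exactly when local stabilisation requires a transient overvoltage.

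## 1. Introduction

One reason to connect converters in a DC network is to pool their capacity. When a load exceeds the rating of its own converter, that converter should deliver its maximum current and the others should supply the rest. This raises a basic question: which loads can a network of current-limited converters regulate safely?

Without current limits, stability is well understood. Nahata et al. (2020) use passivity, and Belk et al. (2016) require a capacitance $C_i>\tau P_i/v_i^2$ at each constant power load (CPL), where $\tau$ is the largest line time constant. Static feasibility and the stability of the high-voltage solution of the power flow equations are characterised by Matveev et al. (2018) and Jeeninga et al. (2020). With constraints, the results known to us are sufficient conditions. Braitor et al. (2020) treat current-limited converters in parallel, and Michos et al. (2023) treat fluctuating CPLs by robust two-layer control. The recent voltage containment results of Skaga et al. (2026) and Monir et al. (2026) do not include CPLs.

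Our starting point is Baldivieso-Monasterios et al. (2021), who combine a bounded integrator with a non-iterative distributed predictive controller. Their analysis neglects the line dynamics, uses a known nominal load, and assumes a small-gain inequality between the local value functions and the coupling. Their Lyapunov result for the current loop is stated for references strictly between the limits. Their simulations include loads above the local power rating, but the currents stay away from their bounds.

At the bound the problem changes. The converter has control authority in one direction only, and the network may have many unstable modes. For a known linear plant, one-sided controllability and stabilisability are classical (Brammer, 1972; Smirnov, 2002), and Heemels and Stoorvogel (1998) use clipped linear feedback for one unstable pair of poles. Here the plant, the equilibrium and the set of one-sided inputs all depend on an unknown load, and one controller must handle every case.

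Our contributions are:

i) For positive, convex, non-increasing loads, which include CPLs, we show that static feasibility is necessary for safe regulation and that strict static feasibility is sufficient for safe local regulation (Proposition 1, Theorem 1). One controller serves any compact set of such networks and loads, and it follows sufficiently slow load changes (Corollary 1). We assume no weak coupling, no time-scale separation in the plant and no minimum capacitance.

ii) We show that smooth time-invariant controllers and bounded integrators cannot achieve this in general, even with full information (Theorem 2, Section 6).

iii) For convex loads and saturated nodes strictly below the nominal voltage, we give a necessary and sufficient condition for local stabilisation without overvoltage (Theorem 3).

The main device is to collect the current that the limiters refuse to deliver and to feed it back through a high-order filter. We prove that the resulting network response has a fixed sign. Its gain can then be made large without closing a harmful loop. A shared sum of saturation errors is also used by Agner et al. (2023), to obtain fair equilibria in resource-sharing networks. Our sign estimate is a form of the Post–Widder inversion formula (Widder, 1941).

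The stability results are local in the state. The gains and the size of the guaranteed neighbourhood depend on the compact set, and we do not optimise them.

***Notation.*** Vector inequalities and the positive part $(x)_+$ are componentwise, $[x]=\operatorname{diag}(x)$, $\mathbf 1$ is the vector of ones, and $\mathbb I$ is the identity. We write $A\succ0$ for positive definiteness, $A_{SS}$ for a principal submatrix, and
$$\|x\|_{\lambda,T}=\operatorname*{ess\,sup}_{0\le t\le T}e^{\lambda t}|x(t)|.$$
We use three facts about a real symmetric matrix $A$ with non-positive off-diagonal entries (Berman and Plemmons, 1994).

- **(M1)** If $Ah>0$ for some $h\ge0$, then $A\succ0$.
- **(M2)** If $A\succ0$ is irreducible, every entry of $A^{-1}$ is positive.
- **(M3)** The smallest eigenvalue of $A$ has a non-negative eigenvector.

## 2. Preliminaries

### 2.1 Modelling of the network

Consider a connected graph $(\mathcal V,\mathcal E)$ with $n$ nodes and incidence matrix $\mathcal B\in\mathbb R^{|\mathcal E|\times n}$. The averaged model is
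$$
\begin{aligned}
L_i\,\tfrac{d}{dt}i_i&=-r_ii_i-v_i+V_i^{\rm in}m_i,\qquad i\in\mathcal V,\\
C\dot v&=i-f(v,d)-w-\mathcal B^\top i_{\mathcal E},\\
L_{\mathcal E}\,\tfrac{d}{dt}i_{\mathcal E}&=-R_{\mathcal E}i_{\mathcal E}+\mathcal Bv .
\end{aligned}\tag{1}
$$
Here $m_i$ is the duty ratio, $L_i>0$ and $r_i\geq0$. The matrices $C$, $L_{\mathcal E}$ and $R_{\mathcal E}$ are diagonal with positive entries $C_i$, $L_e$ and $r_e$. The load at node $i$ draws $f_i(v_i,d)$, where $d$ is an unknown parameter vector, and $w$ is a bounded measurable disturbance. Throughout, $f_i$ and $\partial f_i/\partial v_i$ are continuous in $(v_i,d)$ for $v_i>0$. A CPL has $f_i=P_i/v_i$.

Let $\mathcal L=\mathcal B^\top R_{\mathcal E}^{-1}\mathcal B$. The converter currents that sustain a constant voltage profile $v$ are
$$F(v)=\mathcal Lv+f(v,d).$$
At a profile $\bar v$, put $G=\partial f/\partial v(\bar v,d)$, which is diagonal, and define the admittance
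$$Y(s)=sC+G+\mathcal B^\top(R_{\mathcal E}+sL_{\mathcal E})^{-1}\mathcal B .$$

### 2.2 Constraints and control objectives

The constraints are
$$0\le i_i\le I_i^{\max},\qquad V^{\min}\le v_i\le V^{\max},\qquad 0\le m_i\le1. \tag{2}$$
We fix $0<V^{\min}<v^*<V^{\max}$, where $v^*$ is the nominal voltage. We always assume $I_i^{\max}>0$ and $v^*+r_iI_i^{\max}<V_i^{\rm in}$.

Each converter should hold $v^*$ if it can, and deliver its full current otherwise.

**Definition 1 (Regulated point).** A profile $\bar v\in(V^{\min},v^*]^n$ is a *regulated point* if the currents $\bar i=F(\bar v)$ and the *reserves* $\rho=I^{\max}-\bar i$ satisfy
$$\bar i>0,\qquad\rho\ge0,\qquad \rho_i(v^*-\bar v_i)=0\quad\text{for all }i .$$
Its saturated set is $S=\{i:\rho_i=0\}$, and $U=\mathcal V\setminus S$. The point is *regular* if $U\neq\emptyset$ and $Y_{SS}(0)\succ0$. The last condition is void when $S$ is empty.

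Regularity involves no inductance or capacitance. It allows nodes with both $\rho_i=0$ and $\bar v_i=v^*$, which occur when a converter enters saturation.

**Definition 2 (Feasibility).** A load is *feasible* if the set
$$\mathbb F=\{v\in[V^{\min},v^*]^n:F(v)\le I^{\max}\}$$
is non-empty. It is *strictly feasible* if $F(v)<I^{\max}$ for some $v\in\mathbb F$.

**Assumption 1 (Loads).** Each $f_i(\cdot,d)$ is positive, convex and non-increasing on $[V^{\min},V^{\max}]$.

The next result adapts the usual argument for high-voltage power flow solutions to current limits.

**Proposition 1 (Static loadability).** *Suppose Assumption 1 holds.*

*i) If a solution of (1) with $w=0$ satisfies (2) for all $t\geq0$, and $\limsup_{t\to\infty}v_i(t)\le v^*$ for all $i$, then the load is feasible.*

*ii) If the load is strictly feasible, then $\mathbb F$ has a greatest element $\bar v$. It is a regular regulated point, and it depends continuously on the network parameters and on $d$.*

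*Proof.* i) All states are bounded. Denoting averages over $[0,T]$ by $\langle\cdot\rangle$, we obtain from (1) and Jensen's inequality
$$I^{\max}\ge\langle i\rangle=\mathcal L\langle v\rangle+\langle f(v,d)\rangle+O(1/T)\ge F(\langle v\rangle)+O(1/T).$$
Every limit point of $\langle v\rangle$ therefore lies in $\mathbb F$.

ii) Let $F(v^\circ)<I^{\max}$. After moving $v^\circ$ slightly towards $v^*\mathbf 1$, we may assume $v^\circ>V^{\min}\mathbf 1$. Since $F_i$ is non-increasing in $v_j$ for $j\ne i$, the compact set $\mathbb F$ is closed under componentwise maxima. The maximiser $\bar v$ of $\mathbf 1^\top v$ is thus its greatest element.

If $\bar v_i<v^*$ and $\rho_i>0$, we could raise $\bar v_i$ within $\mathbb F$, which is impossible. If $\bar v_i=v^*$, then $(\mathcal L\bar v)_i\ge0$ and so $\bar i_i>0$. Hence $\bar v$ is a regulated point.

Put $h=\bar v-v^\circ\ge0$. Convexity gives $Y(0)h\ge F(\bar v)-F(v^\circ)$, so
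$$Y_{SS}(0)h_S\ge(Y(0)h)_S>0 .$$
By (M1), $Y_{SS}(0)\succ0$. Also $S\ne\mathcal V$, because $\mathbf 1^\top Y(0)\mathbf 1=\operatorname{tr}G\le0$.

For continuity, consider data converging to the given data. Any limit point of their greatest elements lies in $\mathbb F$, so it is at most $\bar v$. For $0<t\le1$, the profile $(1-t)\bar v+tv^\circ$ satisfies $F<I^{\max}$ and remains feasible for nearby data. The limit point is therefore at least $\bar v$. ∎

In particular, $\bar v$ minimises $\sum_i(v^*-v_i)^2$ over $\mathbb F$. If a positive CPL vector $P$ is feasible, then $tP$ is strictly feasible for $0<t<1$. The two parts of the proposition thus differ only on the boundary of the feasible load set.

### 2.3 Control structure

Let $\operatorname{sat}_i$ be the projection onto $[0,I_i^{\max}]$. The decentralised primary controller is
$$
\begin{aligned}
V_i^{\rm in}m_i&=v_i+r_ii_i+\alpha L_i\big(\operatorname{sat}_i(u_i)-i_i\big),\\
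u_i&=\psi_i+\dot\psi_i/\alpha+a_i(\hat\rho_i-\gamma),\\
\psi_i&=I_i^{\max}-\hat\rho_i-K(v_i-z_i),\qquad \hat\rho_i=\sigma_ie^{\kappa(v_i-v^*)},\\
\dot z_i&=b(v_i-z_i),\\
\dot\sigma_i&=\beta\big((\sigma_i+\vartheta(v_i-v^*))_+-\sigma_i\big).
\end{aligned}\tag{3}
$$
All gains are positive and common to the nodes. Node $i$ uses its own converter parameters and measures $i_i$, $v_i$ and the capacitor current $C_i\dot v_i$. These determine $\dot\psi_i$ algebraically. The quantity $\hat\rho_i$ is the reserve that the node intends to keep, and the term in $K$ provides transient damping.

The secondary layer generates $a$ from the clipped amounts $\delta_i=u_i-\operatorname{sat}_i(u_i)$. Fix a rooted spanning tree, regard the root as its own parent, and define $\Pi$ by $(\Pi x)_i=x_{\text{parent}(i)}$. For an even integer $\ell\ge2n$, let
$$
\dot q^0=-\varepsilon q^0+k\delta,\qquad
\dot q^j=-\varepsilon q^j+\Pi_jq^{j-1}\quad(1\le j\le\ell),\qquad a=q^\ell, \tag{4}
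$$
where $\Pi_j=\Pi^\top$ for $j\le\ell/2$ and $\Pi_j=\Pi$ otherwise. This requires only a continuous exchange of filter states between neighbours. Since $\Pi^{\ell/2}(\Pi^\top)^{\ell/2}=\mathbf 1\mathbf 1^\top$, the transfer matrix from $\delta$ to $a$ is
$$k(s+\varepsilon)^{-\ell-1}\mathbf 1\mathbf 1^\top .$$
After a clipping event, every converter releases the same fraction of its reserve and also backs off by a small common amount.

Each regulated point gives a closed-loop equilibrium with $\bar i_{\mathcal E}=R_{\mathcal E}^{-1}\mathcal B\bar v$, $z=\bar v$, $\sigma=\rho$ and $q=0$. We denote the deviation of the full closed-loop state from it by $x$, and individual deviations by tildes. An initial state is *admissible* if $0\le i\le I^{\max}$ and $\sigma\ge0$.

## 3. Primary controller and interconnection analysis

We first bound the clipping by a signal that vanishes at every regulated equilibrium. We then choose the primary gains so that the network pushes this signal in a known direction.

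### 3.1 Current controller properties

Put $\zeta=i-\psi$, $\omega=v-z$ and
$$y=-K(\omega+\dot\omega/\alpha)-\gamma a .\tag{5}$$

**Lemma 1 (Current limitation).** *Solutions of (1), (3), (4) with admissible initial state satisfy $0\le i\le I^{\max}$, $\sigma\ge0$ and*
$$\dot\zeta=-\alpha\zeta+\alpha\big([\hat\rho-\gamma\mathbf 1]a-\delta\big).\tag{6}$$
*Whenever $u_i\ge0$ and $a_i+(\beta-\kappa\dot v_i)/\alpha\le1$, we have $0\le\delta_i\le(y_i)_+$.*

*Proof.* The current obeys $\frac{d}{dt}i_i=\alpha(\operatorname{sat}_i(u_i)-i_i)$, which gives its bounds and (6). The inequality $\dot\sigma_i\ge-\beta\sigma_i$ gives $\sigma_i\ge0$ and $\dot{\hat\rho}_i\ge(\kappa\dot v_i-\beta)\hat\rho_i$. Under the stated conditions,
$$u_i-I_i^{\max}=y_i-(1-a_i)\hat\rho_i-\dot{\hat\rho}_i/\alpha\le y_i,$$
and $\delta_i=(u_i-I_i^{\max})_+$. ∎

The bound holds at every node, whether or not it is saturated. This is what allows one argument to cover all saturated sets.

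### 3.2 Interconnection structure

A *scenario* consists of a graph, the parameters in (1), the current ratings, a load $d$ and a regulated point $\bar v$. A set $\Theta$ of scenarios is *compact* if it involves finitely many graphs and, for each graph, the remaining data form a compact set. It is *regular* if all its regulated points are regular.

The proof of the main theorem uses the linear system
$$
\begin{aligned}
\dot\zeta&=-\alpha\zeta+\alpha p, &
C\dot\xi_v&=\zeta-(G+\kappa[\rho])\xi_v-K\omega-\mathcal B^\top\xi_{\mathcal E},\\
\dot\omega&=\dot\xi_v-b\omega, &
L_{\mathcal E}\dot\xi_{\mathcal E}&=-R_{\mathcal E}\xi_{\mathcal E}+\mathcal B\xi_v .
\end{aligned}\tag{7}
$$
Its transfer matrix from $p$ to $K(\omega+\dot\omega/\alpha)$ is strictly proper and equals
$$\mathcal T(s)=KW(s)Z(s),\qquad W(s)=\frac{s}{s+b},\qquad Z(s)=\big(Y(s)+\kappa[\rho]+KW(s)\mathbb I\big)^{-1}.$$

**Lemma 2 (Primary gains).** *Let $\Theta$ be compact and regular, and let $\alpha>0$. There are $\kappa,K,b,\gamma>0$ such that, in every scenario:*

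*i) $J=Y(0)+\kappa[\rho]\succ0$;*

*ii) the state matrix of (7) is Hurwitz;*

*iii) $N(s)=\gamma\mathbf 1+\mathcal T(s)(\rho-\gamma\mathbf 1)$ satisfies $N(s)\ge\frac\gamma2\mathbf 1$ for all real $s\ge0$.*

*Proof.* i) In each scenario $Y_{SS}(0)\succ0$ and $\rho_U>0$. A Schur complement shows that $J\succ0$ for large $\kappa$. This property is open in the data and is preserved when $\kappa$ increases. By compactness, one $\kappa$ serves all of $\Theta$.

ii) Choose $K>2\max_\Theta|G|$. By i) and compactness, there is $s_0>0$ such that $Y(s)+\kappa[\rho]$ has positive definite Hermitian part for $|s|\le s_0$. Set $b=s_0/2$.

Let $\operatorname{Re}s\ge0$. Then $\operatorname{Re}W(s)\ge0$, and the Hermitian part of $Y(s)$ is at least $G$. If $|s|\ge s_0$, then also
$$\operatorname{Re}W(s)\ge1-b/|s|\ge1/2.$$
In both ranges of $|s|$, the matrix $Y+\kappa[\rho]+KW\mathbb I$ has positive definite Hermitian part, so it is invertible.

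An eigenvector of (7) with eigenvalue $s$ would have $\zeta=0$, $\omega=W\xi_v$ and $\xi_{\mathcal E}=(R_{\mathcal E}+sL_{\mathcal E})^{-1}\mathcal B\xi_v$. The vector $\xi_v$ would lie in the kernel of this matrix, so the eigenvector would vanish.

iii) For real $s\ge0$, the same matrix is symmetric, positive definite and irreducible, with non-positive off-diagonal entries. By (M2), $Z(s)$ is entrywise positive. Since $\rho\geq0$ and $\rho\neq0$, we have $Z(s)\rho>0$.

As $s\to\infty$, $Z(s)\to0$ uniformly on $\Theta$. Choose $s_1$ with $KZ(s)\mathbf 1\le\frac12\mathbf 1$ for $s\ge s_1$. Because $0\le W\le1$, the claim holds on this range for every $\gamma>0$. By compactness of $[0,s_1]\times\Theta$, we can choose $\gamma>0$ with $Z(s)\rho\ge\gamma Z(s)\mathbf 1$ there. Then $N(s)\ge\gamma\mathbf 1$ on $[0,s_1]$. ∎

## 4. Distributed voltage regulation

Lemma 2 gives stability of (7), which ignores the clipping. At a saturated node, however, clipping occurs for arbitrarily small deviations and is of the same order as they are. We now show that the secondary layer compensates for it.

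### 4.1 Properties of the secondary layer

Because $0\le\delta\le(y)_+$, only the positive part of the impulse response from $\delta$ to $y$ needs to be small.

**Lemma 3 (One-sided small gain).** *Let $|e^{At}|\le Me^{-2\lambda_0t}$ with $\lambda_0>0$. Suppose that $\Phi(t)=He^{At}B$ satisfies*
$$\max_i\sum_j\int_0^\infty e^{\lambda_0t}\big(\Phi_{ij}(t)\big)_+\,dt\le\tfrac12 .\tag{8}$$
*Suppose that, on $[0,T]$,*
$$\dot\xi=A\xi+B\delta+e_1,\qquad 0\le\delta\le(H\xi+e_2)_+,$$
*where $e_1,e_2$ are bounded. Then, for every $\lambda\in[0,\lambda_0]$,*
$$\|\xi\|_{\lambda,T}\le c\big(|\xi(0)|+\|e_1\|_{\lambda,T}+\|e_2\|_{\lambda,T}\big),$$
*where $c$ depends only on $M$, $\lambda_0$, the dimensions, and bounds on $|B|$ and $|H|$.*

*Proof.* Let $D=\max_j\|\delta_j\|_{\lambda,T}$, which is finite, and let $\Sigma$ be the sum in parentheses above. Since $\delta\ge0$, variation of constants gives
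$$e^{\lambda t}(H\xi+e_2)_i(t)\le c'\Sigma+D\sum_j\int_0^te^{\lambda\tau}(\Phi_{ij}(\tau))_+\,d\tau\le c'\Sigma+D/2 .$$
Hence $D\le2c'\Sigma$. A second use of variation of constants bounds $\xi$. ∎

The next lemma turns the positivity on the real axis found in Lemma 2 into (8).

**Lemma 4 (Sign of the filtered response).** *Let $\mathcal T(s)$ be the Laplace transform of a square matrix function of size at most $n$. Let*
$$N(s)=N_\infty+\int_0^\infty e^{-s\tau}h(\tau)\,d\tau$$
*be a vector of the same size. Suppose all entries of the matrix function and of $h$ are real and bounded in modulus by $Me^{-\mu t}$, with $\mu>0$. Suppose also that $N_i(s)\ge\nu>0$ for all $i$ and all real $s\ge0$.*

*Then there are $\varepsilon\in(0,\mu/2]$, an even $\ell\ge2n$ and $k>0$, depending only on $M,\mu,\nu,n$, such that the impulse response $\Phi$ of*
$$\mathcal T(s)-k(s+\varepsilon)^{-\ell-1}N(s)\mathbf 1^\top\tag{9}$$
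*satisfies (8) with $\lambda_0=\varepsilon/4$.*

*Proof.* For $-\mu/2\le s\le0$ we have $|N_i(s)-N_i(0)|\le4M|s|/\mu^2$. Choose $\varepsilon\le\mu/2$ with $4M\varepsilon/\mu^2\le\nu/2$. Then $N_i\ge\nu/2$ on $[-\varepsilon,\infty)$.

For $t>0$, the impulse response of $(s+\varepsilon)^{-\ell-1}N_i(s)$ is
$$\pi_i(t)=\frac{t^\ell e^{-\varepsilon t}}{\ell!}\left(N_{\infty,i}+\int_0^\infty h_i(\tau)e^{\varepsilon\tau}\Big(1-\frac\tau t\Big)_+^{\ell}d\tau\right).$$
We use the inequality
$$0\le e^{-\ell\theta}-(1-\theta)_+^\ell\le1/\ell\qquad(\theta\ge0).$$
For $\theta\le1$, we have $1\geq e^{\ell\theta}(1-\theta)^\ell\ge(1-\theta^2)^\ell\ge1-\ell\theta^2$. The difference is therefore between $0$ and $\ell\theta^2e^{-\ell\theta}\le1/\ell$. For $\theta>1$ it is at most $e^{-\ell}\le1/\ell$.

It follows that the expression in large parentheses differs from $N_i(\ell/t-\varepsilon)$ by at most $2M/(\mu\ell)$. Choose an even $\ell\ge\max\{2n,8M/(\mu\nu)\}$. Then
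$$\pi_i(t)\ge\frac\nu4\,\frac{t^\ell e^{-\varepsilon t}}{\ell!}\qquad\text{for all }t>0 .$$
The left side of (8) is consequently at most
$$n\int_0^\infty e^{\varepsilon t/4}\Big(Me^{-\mu t}-\frac{k\nu}{4}\frac{t^\ell e^{-\varepsilon t}}{\ell!}\Big)_+dt .$$
This tends to zero as $k\to\infty$, by dominated convergence. ∎

### 4.2 Closed-loop stability

We can now prove the main result. It does not require Assumption 1.

**Theorem 1 (Safe regulation).** *Let $\Theta$ be a compact regular set of scenarios, and let $\alpha>0$. There is one choice of the other gains in (3)–(4), and there are constants $c,\lambda,\Delta>0$, with the following property. In every scenario of $\Theta$, if the initial state is admissible, $|x(0)|\le\Delta$ and $\sup_t|w(t)|\le\Delta$, then the solution exists for all $t\ge0$, satisfies (2), and obeys*
$$|x(t)|\le c\Big(e^{-\lambda t}|x(0)|+\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)}|w(\tau)|\Big).\tag{10}$$
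*In particular, this holds for every compact set of networks and strictly feasible loads satisfying Assumption 1, with $\bar v$ the greatest element of $\mathbb F$.*

*Proof.* The last assertion follows from the first and Proposition 1. We choose the integrator gain $\beta$ last. Until then, all constants $c$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\Theta$ and over $\beta\in(0,\alpha/2]$.

*Step 1: the secondary gains.* Take $\kappa,K,b,\gamma$ from Lemma 2. The state matrices of (7) form a compact set of Hurwitz matrices, so their exponentials have a common exponentially decaying bound. Lemma 4, with $\nu=\gamma/2$, supplies $\varepsilon,\ell,k$ for all scenarios at once.

Connect (4) to (7) through $p=[\rho-\gamma\mathbf 1]a-\delta$. Treat $\delta$ as the input and (5) as the output. Call the resulting matrices $(A,B,H)$, with state $\xi=(\zeta,\xi_v,\xi_{\mathcal E},\omega,q)$. The transfer matrix is (9). The matrix $A$ is block triangular, and $|e^{At}|\le ce^{-\varepsilon t/2}$. Thus $(A,B,H)$ satisfies the hypotheses of Lemma 3 with $\lambda_0=\varepsilon/4$.

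*Step 2: change of coordinates.* Let
$$E=\operatorname{diag}\big(e^{\kappa(\bar v_i-v^*)}\big),\qquad\Lambda=J^{-1}E .$$
Definition 1 gives $E\rho=\rho$. Hence
$$\hat\rho=\rho+E\tilde\sigma+\kappa[\rho]\tilde v+O(|x|^2).$$
Along a solution of the nonlinear closed loop, define $\xi$ by taking $\zeta,\omega,q$ as before and
$$\xi_v=\tilde v+\Lambda\tilde\sigma,\qquad \xi_{\mathcal E}=\tilde i_{\mathcal E}+R_{\mathcal E}^{-1}\mathcal B\Lambda\tilde\sigma .$$
Near the equilibrium, $|x|$ and $|\xi|+|\tilde\sigma|$ are each bounded by a constant multiple of the other.

Substitute $i=\zeta+\psi$ in (1). The terms in $\tilde\sigma$ cancel, because $(G+\kappa[\rho]+\mathcal L)\Lambda=E$. This leaves
$$C\dot v=\zeta-(G+\kappa[\rho])\xi_v-K\omega-\mathcal B^\top\xi_{\mathcal E}-w+o(|x|).$$
We also have $\dot\xi_v=\dot v+\Lambda\dot\sigma$, $\dot\omega=\dot v-b\omega$ and
$$L_{\mathcal E}\dot\xi_{\mathcal E}=-R_{\mathcal E}\xi_{\mathcal E}+\mathcal B\xi_v+L_{\mathcal E}R_{\mathcal E}^{-1}\mathcal B\Lambda\dot\sigma .$$
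In (6), replacing $\hat\rho$ by $\rho$ causes an error $O(|x|^2)$. From (3), $|\dot\sigma|\le c\beta|x|$. Therefore
$$\dot\xi=A\xi+B\delta+e_1,\qquad y=H\xi+e_2,\qquad |e_1|+|e_2|\le c\big(|w|+\beta|x|\big)+o(|x|).$$

*Step 3: the clipping loop.* Consider an interval $[0,T]$ on which $|x|,|w|\le\Delta_1$. The quantities $u-\bar i$, $a$ and $\dot v$ are $O(\Delta_1)$. For small $\Delta_1$, Lemma 1 therefore gives $0\le\delta\le(y)_+$ and the current bounds. The voltage and duty ratio constraints hold strictly, since they do so at the equilibrium, uniformly on $\Theta$.

Write $\|\cdot\|=\|\cdot\|_{\lambda,T}$, where $\lambda\le\lambda_0$. Lemma 3 yields
$$\|\xi\|\le c\Big(|x(0)|+\|w\|+\big(\beta+\varpi(\Delta_1)\big)\|x\|\Big),\tag{11}$$
with $\varpi(\Delta_1)\to0$ as $\Delta_1\to0$.

*Step 4: the integrator.* The matrix $\Lambda$ is self-adjoint and positive definite for the inner product with norm $|h|_E=(h^\top Eh)^{1/2}$. Choose $\vartheta,\mu_1>0$ so that the spectrum of $\vartheta\Lambda$ lies in $[2\mu_1,1]$ throughout $\Theta$.

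Definition 1 gives $\rho=(\rho+\vartheta(\bar v-v^*\mathbf 1))_+$. Since $E$ is diagonal, the positive part is non-expansive in $|\cdot|_E$. Thus
$$
\begin{aligned}
\big|(\sigma+\vartheta(v-v^*\mathbf 1))_+-\rho\big|_E
&\le|(\mathbb I-\vartheta\Lambda)\tilde\sigma+\vartheta\xi_v|_E\\
&\le(1-2\mu_1)|\tilde\sigma|_E+\vartheta|\xi_v|_E .
\end{aligned}
$$
It follows that, almost everywhere,
$$\tfrac{d}{dt}|\tilde\sigma|_E\le-2\beta\mu_1|\tilde\sigma|_E+\beta\vartheta|\xi_v|_E .$$
With $\lambda=\beta\mu_1$, integration gives
$$\|\tilde\sigma\|\le c\big(|x(0)|+\|\xi\|\big).\tag{12}$$
The constant is independent of $\beta$, because $\beta\vartheta/(2\beta\mu_1-\lambda)=\vartheta/\mu_1$.

*Step 5: conclusion.* By (12), inequality (11) also holds with $\|x\|$ on its left side and a larger $c$. Choose $\beta\le\min\{\alpha/2,\lambda_0/\mu_1\}$ and $\Delta_1$ so small that $c(\beta+\varpi(\Delta_1))\le1/2$. Absorbing the last term proves (10) at time $T$, with a constant $c\ge1$ independent of $T$.

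Finally, set $\Delta=\Delta_1/(3c)$. As long as $|x|\le\Delta_1$, estimate (10) gives $|x|\le2\Delta_1/3$. The solution never reaches $|x|=\Delta_1$, so it is global and satisfies (2) and (10). ∎

Because the estimate is uniform, the load may travel across the whole set while converters enter and leave saturation.

**Corollary 1 (Slowly varying loads).** *Fix a network and a compact set $\mathbb D$ of strictly feasible loads satisfying Assumption 1. Use the controller of Theorem 1, and let $w=0$. For every $\epsilon_0>0$ there is $\nu>0$ with the following property. Suppose that $d:[0,\infty)\to\mathbb D$ is measurable and that $|d(t)-d(t')|\le\nu$ whenever $|t-t'|\le1$. If the initial state is admissible and within $\nu$ of the equilibrium for $d(0)$, then (2) holds and $|v(t)-\bar v(d(t))|\le\epsilon_0$ for all $t\geq0$.*

*Proof.* Choose an integer $T$ with $ce^{-\lambda T}\le1/2$. On $[jT,(j+1)T]$, apply Theorem 1 to the load $d(jT)$, with disturbance $f(v,d(t))-f(v,d(jT))$.

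By uniform continuity there is a bound $\varpi(\nu)$, tending to zero with $\nu$, on this disturbance while $v$ is in its band. The same bound can be taken for the distance between the equilibria of $d(t)$ and $d(jT)$. The errors $x_j$ at the starts of the intervals then satisfy
$$|x_{j+1}|\le\tfrac12|x_j|+(c+1)\varpi(\nu).$$
Hence $|x_j|\le\nu+2(c+1)\varpi(\nu)$. For small $\nu$, Theorem 1 applies on every interval and keeps $v$ strictly inside its band. The tracking bound follows from (10). ∎

## 5. Limits for other controllers

The controller (3)–(4) is non-smooth at saturated equilibria, and it may raise voltages above $v^*$ during transients. We show that neither feature can be removed in general. In this section $w=0$.

For $\operatorname{Re}s\ge0$ and $\varphi\in\mathbb C^n$, define
$$\eta=\varphi^\top\big(C\tilde v-\mathcal B^\top(R_{\mathcal E}+sL_{\mathcal E})^{-1}L_{\mathcal E}\tilde i_{\mathcal E}\big).$$
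Differentiating along (1) gives, for every control input,
$$\dot\eta=s\eta+\varphi^\top\big(\tilde i-R_f-Y(s)\tilde v\big),\qquad R_f=f(v,d)-f(\bar v,d)-G\tilde v .\tag{13}$$

### 5.1 Smooth controllers and bounded integrators

In unshifted currents, the primary loop of Baldivieso-Monasterios et al. (2021) has the form
$$\tfrac{d}{dt}i_i=k_{1,i}\big(\tfrac12I_i^{\max}(1+\sin\varsigma_i)-i_i\big),\qquad \dot\varsigma_i=k_{2,i}(i_i^{\rm ref}-i_i)\cos\varsigma_i,\tag{14}$$
with $k_{1,i},k_{2,i}>0$.

**Theorem 2 (Obstruction to smooth limiting).** *Let $\bar v$ be a regulated point. Suppose $Y(s)\varphi=0$ for some $s$ with $\operatorname{Re}s\ge0$ and some $\varphi\ne0$ with $\varphi_U=0$. Consider a closed loop with an equilibrium at $\bar v$, and assume that either*

*a) it is a time-invariant differential equation of class $\mathcal C^1$ near that equilibrium, or*

*b) the converters in $S$ use (14), with arbitrary locally bounded references.*

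*Start from the equilibrium with only the voltages displaced, by $h$. There are no $c,\lambda>0$ such that, for all small $h$ and all $t\geq0$,*
$$i(t)\le I^{\max}\qquad\text{and}\qquad|(\tilde i,\tilde v,\tilde i_{\mathcal E})(t)|\le ce^{-\lambda t}|h| .$$

*Proof.* Suppose both inequalities hold. We first show that $\tilde i_S(t)=o(|h|)$ for each fixed $t$. In case a), for $j\in S$, the current $i_j(t)$ is a differentiable function of $h$ with a maximum at $h=0$. In case b), the equilibrium has $\sin\varsigma_j=1$ and $\cos\varsigma_j=0$. Both $\varsigma_j$ and $i_j$ then stay constant for every reference.

Integrating (13) gives
$$\varphi^\top Ch=-\int_0^\infty e^{-st}\varphi^\top(\tilde i-R_f)\,dt .$$
The integrand is $o(|h|)$ for each $t$, and it is bounded by a constant multiple of $e^{-\lambda t}|h|$. Dominated convergence gives $\varphi^\top Ch=o(|h|)$, which contradicts $\varphi\ne0$. ∎

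### 5.2 Regulation without overvoltage

Let $\mathcal X$ be the set of plant states with $0\le i\le I^{\max}$, $v_U=v^*\mathbf 1$ and $\dot v_U=0$. The following criterion is the network counterpart of the real-eigenvalue condition of Brammer (1972).

**Theorem 3 (When overvoltage is necessary).** *Let the loads be convex on $[V^{\min},V^{\max}]$. Let $\bar v$ be a regular regulated point with $S\neq\emptyset$ and $\bar v_S<v^*\mathbf 1$. Consider the condition*
$$Y_{SS}(s)\succ0\qquad\text{for all real }s\ge0.\tag{15}$$

*i) If (15) holds, a feedback that depends on the network and load steers every nearby state of $\mathcal X$ exponentially to the equilibrium, with (2) and $v\le v^*\mathbf 1$ satisfied.*

*ii) If (15) fails, there are states of $\mathcal X$ arbitrarily near the equilibrium from which no input maintains both $i\le I^{\max}$ and $v\in[V^{\min},v^*]^n$.*

*Proof.* i) For $j\in U$, choose the duty ratio so that
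$$\tfrac{d}{dt}i_j=\big(\mathcal B^\top L_{\mathcal E}^{-1}(\mathcal Bv-R_{\mathcal E}i_{\mathcal E})\big)_j .$$
For initial states in $\mathcal X$, this keeps $v_U=v^*\mathbf 1$.

On $S$, use the first line of (3) with
$$u=\bar i_S-K(\tilde v_S+\dot v_S/\alpha)+p,\qquad K>|G| .$$
Then $\zeta=\tilde i_S+K\tilde v_S$ obeys $\dot\zeta=-\alpha\zeta+\alpha(p-\delta)$. As in Lemma 2, the linear part of the dynamics of $(\zeta,\tilde v_S,\tilde i_{\mathcal E})$ is Hurwitz. With $Z_S=(Y_{SS}+K\mathbb I)^{-1}$, its input–output relation is
$$u-\bar i_S=KZ_S\delta+Y_{SS}Z_S\,p .$$

By (15), the matrix $Y_{SS}Z_S$ is invertible for real $s\ge0$, and it tends to $\mathbb I$ as $s\to\infty$. Hence $(Y_{SS}Z_S)^{-1}\mathbf 1$ is a continuous function of $1/(s+1)\in[0,1]$. By the Weierstrass theorem, there is a vector $Q(s)$ of polynomials in $1/(s+1)$ such that
$$N=Y_{SS}Z_SQ\ge\tfrac12\mathbf 1\qquad\text{on }[0,\infty).$$

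Take $p=-k(s+\varepsilon)^{-\ell-1}Q(s)\mathbf 1^\top\delta$, with the constants given by Lemma 4 for $\mathcal T=KZ_S$. Near the equilibrium, $\delta=(u-\bar i_S)_+$. Lemma 3 applies with the error $R_f=o(|\tilde v|)$, and absorbing this error proves local exponential stability. The current bounds on $S$ hold by clipping, and $v_U=v^*\mathbf 1$. All other constraints hold strictly at the equilibrium.

ii) Since $Y_{SS}(0)\succ0$, there is $s>0$ at which the smallest eigenvalue of $Y_{SS}(s)$ is zero. By (M3), it has an eigenvector $\varphi_S\ge0$. Set $\varphi_U=0$. Then $Y(s)\varphi$ vanishes on $S$ and is non-positive on $U$.

Under the stated constraints, $\tilde i_S\le0$ and $\tilde v_U\le0$. Convexity gives $R_f\ge0$. Equation (13) therefore yields $\dot\eta\le s\eta$.

Lower the voltages on $S$ slightly and leave all other states at equilibrium. This state lies in $\mathcal X$ and has $\eta(0)<0$, so $\eta\to-\infty$. But bounded voltages give bounded line currents and hence bounded $\eta$, a contradiction. ∎

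## 6. A worked example

Consider a hub, node 1, whose rating is large enough never to bind. It is joined to two identical leaves by lines with parameters $(r,L)$. Each leaf has capacitance $C$, rating $I^{\max}$ and a CPL of power $P$. Take
$$v^*=560\ \mathrm V,\quad V^{\min}=240\ \mathrm V,\quad r=0.25\ \Omega,\quad L=0.1\ \mathrm{mH},\quad C=0.1\ \mathrm{mF},\quad I^{\max}=100\ \mathrm A .$$
The leaves saturate at $P=56$ kW. Beyond this load, put $V_0=v^*+rI^{\max}$ and $g=P/\bar v_2^2$. Then
$$\bar v_2=\bar v_3=\frac{V_0}{1+rg},\qquad P=\frac{gV_0^2}{(1+rg)^2},$$
and the static limit is reached at $rg=1$.

The zeros of $Y_{22}=Y_{33}$ are the roots of
$$LCs^2+(rC-gL)s+1-rg .$$
They reach the imaginary axis at $rg=r^2C/L=1/16$. From there on, Theorem 2 applies with $\varphi=(0,1,-1)$. They become real and positive at $rg=2r\sqrt{C/L}-r^2C/L=7/16$, where (15) fails. The resulting ranges, rounded to $0.1$ kW, are as follows.

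| Leaf load (kW) | Safe local exponential regulation |
|---|---|
| 56 to 75.8 | Possible with the leaf currents held at their limits |
| 75.8 to 289.8 | Impossible for the controllers of Theorem 2, but possible without overvoltage |
| 289.8 to 342.2 | Possible, but only with transient overvoltage |
| above 342.2 | Impossible for every controller |

By Theorem 1, one controller covers any compact range of positive loads below the static limit. The controllers of Theorem 2 stop at $64/289\approx22\%$ of that limit.

The obstruction persists on an open set of networks, so it is not an effect of symmetry. Let leaf $j$ have its own parameters, and put $\theta_j=r_{1j}/L_{1j}$. The zeros of $Y_{jj}$ are the roots of
$$p_j(s)=s^2+\Big(\theta_j-\frac{g_j}{C_j}\Big)s+\frac1{L_{1j}C_j}-\theta_j\frac{g_j}{C_j}.$$
If $p_2=p_3$ has a root $s$ with $\operatorname{Re}s>0$, then Theorem 2 applies with
$$\varphi=\big(0,\ r_{12}+sL_{12},\ -r_{13}-sL_{13}\big).$$

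Start from the network above with $P=100$ kW. Change $\theta_3$ slightly, and adjust $g_3$ and $L_{13}$ so that $p_3$ is unchanged. The identity $p_2=p_3$ is a pair of linear equations in $(g_2/C_2,g_3/C_3)$, whose determinant $\theta_2-\theta_3$ is now non-zero. These equations therefore have a nearby solution for every nearby network. The corresponding loads are close to $100$ kW and are strictly feasible.

## 7. Conclusions

For positive, convex, non-increasing loads, the static power flow inequalities decide, up to their boundary, whether a network of current-limited buck converters can be regulated safely near its operating point. Line inductance and small capacitors do not reduce this set of loads. One neighbour-to-neighbour controller serves any compact set of strictly feasible cases and tracks sufficiently slow load changes. Reaching the static limit can require both a non-smooth controller and a transient overvoltage.

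The proof gives existence of the gains, which may be large, and its neighbourhood of guaranteed stability may be small. Recovery from large load steps, constants independent of the network size, and sampled communication remain to be studied.
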